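# Online Separation of Uniformly Distributed Source Signals Under Impulsive Noise: The Optimal Exponent Is 4/3

Claude

*Autonomous unpublished manuscript*

**An orthogonal mixture of uniformly distributed sources can be separated from $T$ samples with mean squared error $O(1/T^2)$, because the density jumps at the faces of a hypercube. The jump remains when noise hits a fraction $\epsilon$ of the samples. We ask whether the rate also remains for online rules that store only the demixing matrix and rotate it by an arbitrary function of the current output and the time. It does not. For every $\epsilon>0$, no such rule converges with an exponent larger than $4/3$. We construct a rule that attains $O(T^{-2}+\epsilon^{2/3}T^{-4/3})$ from any initial matrix. The rate $O(1/T^2)$ returns if $T$ is known in advance or if a second matrix may be stored.**

## 1 Introduction

In blind separation (Comon, 1994; Bell & Sejnowski, 1995; Cardoso & Laheld, 1996; Amari, 1998), independent signals are to be recovered from an unknown linear mixture. The standard adaptive methods use the serial, or equivariant, updating of Cardoso and Laheld (1996). The demixing matrix is multiplied by a matrix computed from the current output, and the sample is then discarded. In smooth models this costs nothing asymptotically, since online natural gradient learning is Fisher efficient (Amari, 1998).

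Other methods use the boundary of the source distribution (Pham, 2000; Erdogan, 2013). Basak and Amari (1999) considered uniform sources, for which the Fisher information diverges. They argued that a hypercube rotated to contain all the samples has squared error $O(1/T^2)$. They also proposed a serial rule that rotates the hypercube toward each new outlier, and a variant for noisy signals.

Their noiseless model has two features: the density jumps at the faces, and it vanishes outside them. For batch estimation the jump suffices (Chernoff & Rubin, 1956; Ibragimov & Has'minskii, 1981). Does it suffice for online learning? To separate the two features, we let noise act on only a fraction $\epsilon$ of the samples. The Fisher information is still infinite, but an outlier no longer proves that the hypercube is misplaced. We obtain the following optimal rates, the last one up to a logarithmic factor.

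| Estimator | $\epsilon=0$ | $\epsilon>0$ |
|---|---|---|
| Unrestricted | $T^{-2}$ | $T^{-2}$ |
| Serial rule designed for a given $T$ | $T^{-2}$ | $T^{-2}$ |
| One serial rule for all $T$ | $T^{-2}$ | $T^{-4/3}$ |

The last entry is the main result. Its lower bound covers all nonlinearities and all learning rate schedules at once. To our knowledge, the only bounds previously available in this setting were the batch lower bound $T^{-2}$ and the rate $T^{-1}$ of smooth rules.

The closest earlier work concerns perceptrons. Online learning there keeps the batch exponent and loses a constant factor (Barkai, Seung, & Sompolinsky, 1995; Opper, 1996). For noisy labels, Biehl, Riegler, and Stechert (1995) and Kim and Sompolinsky (1996) concentrate the updates on examples near the decision boundary. We borrow this idea. Those analyses describe typical or local behavior, whereas the mean squared error also counts runs that lose the boundary. Hellman and Cover (1970) showed that bounded likelihood ratios limit finite-memory testing. The cost of an unknown horizon has been studied for stochastic gradient descent (Jain, Nagaraj, & Netrapalli, 2019; Kornowski & Shamir, 2026; Peng, Tang, & Jia, 2026). Kornowski and Shamir prove a polylogarithmic loss for step size schedules. The loss found here is a power of $T$.

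## 2 Separation Under Impulsive Noise

Fix $n\ge2$ and $\lambda>0$, and let $Q=[-1,1]^n$. The observations are

$$x(t)=As(t)+\lambda b(t)N(t),\tag{2.1}$$

where $A\in SO(n)$ is unknown, $s(t)$ is uniform on $Q$, and $N(t)$ is standard gaussian. The switch $b(t)$ equals 1 with probability $\epsilon\in[0,1/2]$ and 0 otherwise. All these variables are independent.

For a demixing matrix $W\in SO(n)$, put $y=Wx$ and $C=WA$. A prime denotes the transpose, and $f_C(y)=f(C'y)$ for any function $f$. Since the noise is isotropic, $y$ has density $p_C$, where

$$p=(1-\epsilon)u+\epsilon r.\tag{2.2}$$

Here $u$ is the density of $s$, and $r$ is that of $s+\lambda N$. The positive constants $c$ and $K$ may change from line to line. Outside section 3.1, they depend only on $n$ and $\lambda$.

**2.1 Error Measure.** Let $\Gamma$ be the group of signed permutation matrices in $SO(n)$. Using the Frobenius norm, define

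$$d(C)=\min_{P\in\Gamma}\|C-P\|,\qquad \mathcal E_t(A)=E\,d(W(t)A)^2.\tag{2.3}$$

Replacing $C$ by $CP$ with $P\in\Gamma$ changes neither $d(C)$ nor $p_C$. In local calculations we may therefore assume $d(C)=\|C-I\|$.

We also use the fourth-order tensor familiar from cumulant methods (Comon, 1994),

$$X(C)=\sum_{j=1}^n(Ce_j)^{\otimes4},$$

where $e_j$ are the coordinate vectors. The following estimates are proved in appendix A.

**Lemma 1.** *For $C,\tilde C\in SO(n)$,*

$$c\,d(\tilde C'C)\le\|X(C)-X(\tilde C)\|\le K\,d(\tilde C'C),\qquad \int|p_C-p|\le Kd(C).$$

*If $\epsilon>0$, then $\chi^2(p_C\|p):=\int(p_C-p)^2/p\le Kd(C)/\epsilon$.*

**2.2 Formulation of the Learning Rule.** A *serial rule* is a recursion

$$W(t+1)=R_t(y(t))\,W(t),\qquad y(t)=W(t)x(t),\tag{2.4}$$

with arbitrary measurable maps $R_t:\mathbb R^n\to SO(n)$. The maps and $W(1)$ may depend on $\epsilon$, on $\lambda$, and on a random seed independent of the data.

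This class contains the rule of Basak and Amari (1999) in its orthogonal form, including its output-dependent learning rate. It also contains their noisy rule with any prescribed schedule of dilations. A dilation learned from past data is a second state variable and lies outside the class.

Our rule uses their nonlinearity, restricted to outliers within distance $w$ of a face:

$$g_i^w(y)=\begin{cases}\operatorname{sgn}(y_i)&\text{if }1<|y_i|\le1+w\text{ and }\|y\|\le\sqrt n,\\0&\text{otherwise,}\end{cases}$$

$$Z^w(y)=y\,g^w(y)'-g^w(y)\,y'.\tag{2.5}$$

To leave wrong orientations, it also uses a scalar measure of misalignment. For a parameter $\rho>0$, let

$$\phi(y)=\min\{1,\operatorname{dist}(y,Q)/\rho\},\qquad \psi=\phi-\int\phi\,p,\qquad \ell(C)=\int\psi\,p_C.\tag{2.6}$$

Note that $\|Z^w\|\le2n$ and $|\psi|\le1$. Appendix B proves the next lemma.

**Lemma 2.** *There are $\delta_0,\rho\in(0,1)$, depending only on $n$ and $\lambda$, such that the following hold for $y\sim p_C$ and $d=d(C)$.*

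*(a) For all $w>0$, $\Pr(Z^w\ne0)\le K(\min(w,d)+\epsilon w)$.*

*(b) If $\|C-I\|=d\le\delta_0$ and $w\le\delta_0$, then $E\operatorname{tr}(Z^wC)\ge c\,d\min(w,d)$.*

*(c) $E\psi^2\le K(d+\epsilon)$ and $|\ell(C)|\le Kd^2$. If $d\ge\delta_0/2$, then $\ell(C)\ge c$.*

The proposed rule is

$$R_t(y)=\exp\Big\{a_tZ^{w_t}(y)+\eta_t\big[Z^{\delta_0}(y)+\psi(y)\Omega_t\big]\Big\},\tag{2.7}$$

where the antisymmetric matrices $\Omega_t$ are chosen before any data are seen. The first term uses a narrow window to hold the hypercube in place. The bracket brings it back from a distance, and its mean motion is

$$\frac{dC}{d\tau}=B(C,\Omega(\tau))\,C,\qquad B(C,\Omega)=\int Z^{\delta_0}p_C+\ell(C)\Omega.\tag{2.8}$$

By lemma 1 and equation 2.2, $B$ is Lipschitz in $(C,\epsilon)$ for bounded $\Omega$. Appendix C constructs the controls $\Omega(\tau)$ that we need.

**Lemma 3.** *There are $\delta_1\in(0,\delta_0]$, $\tau_0>1$, and finitely many controls $\Omega^1,\dots,\Omega^J$, all depending only on $n$ and $\lambda$, with the following properties. Each control is Lipschitz on $[0,1]$ and zero afterward.*

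*(a) If $\|C-I\|\le\delta_1$, then $\operatorname{tr}(B(C,\Omega)C)\ge c\|C-I\|^2$ for every value $\Omega$ of these controls.*

*(b) For every $\epsilon$ and $C(0)$, at least one control gives $d(C(\tau))\le\delta_1/4$ for all $\tau\ge\tau_0$.*

**2.3 Learning Rate.** With constants $L,M\ge1$ to be fixed in section 3.2, set

$$\eta_t=\frac Mt,\qquad a_t=\eta_t+(\epsilon\eta_t^2)^{1/3},\qquad w_t=La_t.\tag{2.9}$$

The rule stays idle until a fixed time after which $w_t\le\delta_1$ for all $\epsilon\le1/2$. Later times are divided into consecutive blocks, each ending as soon as the sum of its gains $\eta_t$ reaches $\tau_0$. For each block, an index $j$ is drawn independently and uniformly from $\{1,\dots,J\}$. Within that block, $\Omega_t=\Omega^j(\tau)$, where $\tau$ is the sum of the gains $\eta$ already used in the block.

A heuristic balance explains equation 2.9. The bracket in equation 2.7 reacts to false outliers and adds about $\epsilon/t^2$ to the squared error at each step. A narrow window with $a\approx w\approx d$ removes about $d^3$. These are equal when $d^2\approx\epsilon^{2/3}t^{-4/3}$.

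## 3 Theoretical Analysis of the Rate of Convergence

**3.1 Lower Bound for All Serial Rules.** The argument uses only the following property of the density $p$. In this subsection, constants may depend on $p$.

**Assumption.** The density $p$ is everywhere positive and invariant under $\Gamma$, and for some $0<\beta<2$,

$$\chi^2(p_C\|p)\le Kd(C)^\beta\quad\text{for all }C\in SO(n).\tag{3.1}$$

By lemma 1, the model in equation 2.1 satisfies this with $\beta=1$ whenever $\epsilon>0$.

**Theorem 1.** *Under the assumption, put $\gamma=(2+\beta)/4$. For every serial rule and all $A_1,A_2\in SO(n)$ with $A_1'A_2\notin\Gamma$,*

$$\sum_{t=1}^\infty\big(\mathcal E_t(A_1)+\mathcal E_t(A_2)\big)^\gamma=\infty.\tag{3.2}$$

*In particular, for uniform sources with $\epsilon>0$, we have $\sum_t\mathcal E_t(A)^{3/4}=\infty$ for every $A$ outside at most one coset of $\Gamma$. For such $A$,*

$$\mathcal E_t(A)\ge t^{-4/3}(\log t)^{-2}\quad\text{for infinitely many }t.$$

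One exceptional coset is unavoidable, because a rule that never moves is correct for one mixture.

**Proof.** By conditioning on the seed and applying Jensen's inequality, it suffices to treat deterministic rules. Choose $A$ from $\{A_1,A_2\}$ by a fair coin. Let $\mathcal F_t$ be generated by the coin and the samples before time $t$. Put

$$C_t=W(t)A,\quad X_t=X(C_t),\quad m_t=EX_t,\quad Y_t=\|X_t-m_t\|,\quad v_t=EY_t^2.$$

By lemma 1,

$$v_t\le E\|X_t-X(I)\|^2\le K(\mathcal E_t(A_1)+\mathcal E_t(A_2)).$$

We suppose $\sum v_t^\gamma<\infty$ and derive a contradiction. The serial form enters through

$$X_{t+1}=U_tX_t,\qquad U_t=R_t(y(t))^{\otimes4},\tag{3.3}$$

where $U_t$ is a linear isometry determined by $y(t)$.

*Step 1: A large deviation remains possible at every time.* The matrix $W(t)$ is a function of $y(1),\dots,y(t-1)$. These outputs have a positive joint density under both $A_1$ and $A_2$. For every $W$,

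$$\|X(WA_1)-X(WA_2)\|=\|X(A_1)-X(A_2)\|=:\Delta>0.$$

Thus, for every output sequence, one of the two possible values of $X_t$ is at least $\Delta/2$ from $m_t$. It follows that

$$\Pr(Y_t\ge\Delta/2)>0\quad\text{for every }t.\tag{3.4}$$

In particular, $v_t>0$.

*Step 2: One sample removes little variance.* The density of $y(t)$ is $\bar p_t=Ep_{C_t}$. Bayes' formula gives

$$f_t(y):=E[X_t\mid y(t)=y]-m_t=\frac{E\big[(X_t-m_t)(p_{C_t}(y)-\bar p_t(y))\big]}{\bar p_t(y)}.$$

Let $\tilde C_t$ be an independent copy of $C_t$. We apply the Cauchy-Schwarz inequality, the convexity of $\chi^2$ in its second argument, equation 3.1, and lemma 1. They give

$$\begin{aligned}E\|f_t(y(t))\|^2&\le v_t\,E\chi^2(p_{C_t}\|\bar p_t)\le v_t\,E\chi^2(p_{C_t}\|p_{\tilde C_t})\\&\le Kv_t\,E\|X_t-X(\tilde C_t)\|^\beta\le Kv_t^{2\gamma}.\end{aligned}\tag{3.5}$$

Measure the random movement of the rule by

$$D_t=U_tm_t-m_{t+1},\qquad \nu_t=E\|D_t\|^2.$$

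Writing $f_t$ for $f_t(y(t))$, we have

$$X_{t+1}-m_{t+1}=U_t(X_t-m_t-f_t)+(U_tf_t+D_t).$$

The first term has mean zero given $y(t)$, and the second is a function of $y(t)$. They are therefore orthogonal. Using $\|a+b\|^2\ge\frac12\|b\|^2-\|a\|^2$ and equation 3.5, we obtain

$$v_{t+1}=v_t-E\|f_t\|^2+E\|U_tf_t+D_t\|^2\ge v_t+\tfrac12\nu_t-Kv_t^{2\gamma}.\tag{3.6}$$

*Step 3: Fast convergence forces finite total movement.* Since $v_t\to0$ and $2\gamma>1$, equation 3.6 gives $v_{t+1}\ge v_t/2$ for large $t$. Divide equation 3.6 by $v_{t+1}^\gamma$. The concavity of $v^{1-\gamma}$ then gives, for large $t$,

$$\frac{\nu_t}{2v_{t+1}^\gamma}\le\frac{v_{t+1}-v_t}{v_{t+1}^\gamma}+Kv_t^\gamma\le\frac{v_{t+1}^{1-\gamma}-v_t^{1-\gamma}}{1-\gamma}+Kv_t^\gamma.$$

The right side has bounded partial sums. Hence

$$\sum_t\sqrt{\nu_t}\le\Big(\sum_t\frac{\nu_t}{v_{t+1}^\gamma}\Big)^{1/2}\Big(\sum_tv_{t+1}^\gamma\Big)^{1/2}<\infty.\tag{3.7}$$

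*Step 4: Finite movement cannot repair a late error.* By equation 3.3, $Y_t\le Y_{t+1}+\|D_t\|$. Equation 3.1 and convexity give $\int p_C^2/\bar p_t\le K$ for every $C$. Therefore

$$E[\|D_t\|\mid\mathcal F_t]\le\sqrt{\nu_t}\,\Big(\int p_{C_t}^2/\bar p_t\Big)^{1/2}\le K\sqrt{\nu_t}.$$

For $S>T$, it follows that

$$Y_T\le E[Y_S\mid\mathcal F_T]+K\sum_{t\ge T}\sqrt{\nu_t}.$$

Let $S\to\infty$. Since $EY_S\le\sqrt{v_S}\to0$, we obtain $Y_T\le K\sum_{t\ge T}\sqrt{\nu_t}$ almost surely. For large $T$, this contradicts equation 3.4 and proves equation 3.2.

The remaining statements follow from $(a+b)^\gamma\le a^\gamma+b^\gamma$ and the convergence of $\sum_{t\ge2} t^{-1}(\log t)^{-3/2}$. ∎

Note that the bound is not due to isolated bad times. By Jensen's inequality, the average of $\mathcal E_t(A)$ over $2^k\le t<2^{k+1}$ exceeds $2^{-4k/3}k^{-2}$ for infinitely many $k$.

**3.2 Rate of the Proposed Rule.** We use an exponential drift argument in the manner of Hajek (1982). For a gain $a>0$, define the normalized error

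$$\xi(C,a)=\big(1+d(C)^2/a^2\big)^{1/2}.$$

**Lemma 4.** *There are $L\ge1$ and $\theta>0$, depending only on $n$ and $\lambda$, with the following property. Suppose*

$$0\le\eta\le a,\qquad \epsilon\eta^2\le a^3,\qquad La\le w\le\delta_1,\qquad d=d(C)\le\delta_1.$$

*Let $C^+$ result from one step of equation 2.7 with these parameters and any value $\Omega$ of the controls. Put $\xi=\xi(C,a)$, $\xi^+=\xi(C^+,a)$, and $\mu=w+\eta d/a$. Then $|\xi^+-\xi|\le K$, and*

$$Ee^{\theta(\xi^+-\xi)}\le\begin{cases}e^{-c\mu}&\text{if }d\ge w,\\1+Kw&\text{if }d<w.\end{cases}\tag{3.8}$$

**Proof.** Assume $d=\|C-I\|$, and write $C^+=e^HC$. We have $\|H\|\le Ka$. Lemmas 2a and 2c, with $\eta\le a\le w$, give

$$E\|H\|^2\le K\big(a^2w+\eta^2(d+\epsilon)\big)\le Ka^2\mu.$$

Since $|\xi^+-\xi|\le\|H\|/a$, this increment is bounded by $K$ and has second moment at most $K\mu$.

The identity $\|C-I\|^2=2n-2\operatorname{tr}C$ gives

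$$d(C^+)^2\le d^2-2\operatorname{tr}(HC)+K\|H\|^2.$$

Also $\xi^+-\xi\le(d(C^+)^2-d^2)/(2a^2\xi)$. Lemmas 2b and 3a now yield

$$E(\xi^+-\xi)\le\frac{-c\,d\,\big(a\min(w,d)+\eta d\big)+Ka^2\mu}{2a^2\xi},$$

with constants independent of $L$.

If $d\ge w$, the right side equals $(-c\,d/a+K)\mu/(2\xi)$. Here $d/a\ge L$ and $\xi\le2d/a$, so it is at most $-c\mu$ when $L$ is large. If $d<w$, then $\mu\le2w$, and the right side is at most $Kw$.

Equation 3.8 follows from $e^z\le1+z+z^2$ for $|z|\le1$, on choosing $\theta$ small. ∎

Along a run, write $C_t=W(t)A$, $d_t=d(C_t)$, and $\xi_t=\xi(C_t,a_t)$. All our schedules satisfy $a_t/a_{t+1}\le1+1/t$. Since $\xi_t^+\le K\xi_t$, the change of gain obeys

$$\xi_{t+1}\le\xi_t^++K\xi_t/t.\tag{3.9}$$

The constants in equations 3.8 and 3.9 do not depend on $M$.

**Theorem 2.** *For a sufficiently large $M=M(n,\lambda)$, the rule in equations 2.7 and 2.9 satisfies $Ed_T^4\le Ka_T^4$ for all $\epsilon\in[0,1/2]$, all $A$ and $W(1)$, and all $T$. Consequently,*

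$$\mathcal E_T(A)\le K\big(T^{-2}+\epsilon^{2/3}T^{-4/3}\big).\tag{3.10}$$

**Proof.** Since $d$ is bounded, it suffices to consider large $T$.

*Step 1: Reaching a neighborhood of the solution.* We compare each block with equation 2.8, as in the differential equation method (Ljung, 1977). Expanding the exponential gives

$$C_{t+1}=C_t+\eta_tB(C_t,\Omega_t)C_t+\eta_tF_t+G_t.$$

The $F_t$ are bounded martingale differences. The remainder $G_t$ collects the narrow-window term and the terms of second and higher order. By lemma 2a, its norm has conditional mean at most $Ka_tw_t\le K\eta_t^{4/3}$.

Let $\eta$ be the first gain of a block. By Doob's inequality, the largest partial sum of $\eta_tF_t$ in the block has mean norm at most $K\eta^{1/2}$. The sum of the $\|G_t\|$ has mean at most $K\eta^{1/3}$. The solution of equation 2.8, sampled at the partial sums of the gains, satisfies the same recursion without $F_t$ and $G_t$, up to errors of total size $K\eta$. The discrete Gronwall inequality therefore bounds the mean distance between the two trajectories at the end of the block by $K\eta^{1/3}$.

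By lemma 3b and Markov's inequality, every sufficiently late block ends with $d\le\delta_1/2$ with conditional probability at least $1/(2J)$, whatever its initial state. The interval $[T^{1/4},T^{1/2}]$ contains at least $M\log T/(5(\tau_0+1))$ complete blocks. For large $M$, with probability at least $1-T^{-4}$, this interval thus contains a time at which $d\le\delta_1/2$.

Let $t_0$ be the first such time. From now on, condition on the seed and on the history up to $t_0$. Let $\zeta$ be the first later time with $d_\zeta>\delta_1$.

*Step 2: Contraction.* For large $M$ and $t_0\le t<\zeta$, we claim that

$$E[e^{\theta\xi_{t+1}}\mid\text{past}]\le e^{-cw_t}e^{\theta\xi_t(1-1/t)}+Kw_t.\tag{3.11}$$

If $d_t\ge w_t$, then $\mu\ge w_t+M\xi_t/(2t)$, and equations 3.8 and 3.9 give the claim without its last term. If $d_t<w_t$, then $\xi_t\le L+1$, and the claim follows from the same equations and $1/t\le w_t$.

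Put $\Phi_t=E[e^{\theta\xi_t};\,t<\zeta]$. Jensen's inequality gives

$$\Phi_{t+1}\le e^{-cw_t}\Phi_t^{1-1/t}+Kw_t\le\max\{\Phi_t^{1-1/t},K_0\},$$

where $K_0\ge1$ is a constant with $Kw\le K_0(1-e^{-cw})$ on $[0,1]$. We have $\xi_{t_0}\le2t_0$ and $\prod_{t=t_0}^{T-1}(1-1/t)\le t_0/T$. Since $t_0^2\le T$,

$$\log\Phi_T\le\max\{2\theta t_0^2/T,\ \log K_0\}\le K.$$

As $d_T\le a_T\xi_T$, we conclude that $E[d_T^4;\,T<\zeta]\le Ka_T^4$.

*Step 3: Probability of escape.* Equation 3.11 also implies

$$Ee^{\theta\xi_{\min(T,\zeta)}}\le e^{\theta\xi_{t_0}}+KT.$$

Here $\xi_{t_0}\le1+\delta_1/(2a_{t_0})$, whereas $\xi_\zeta\ge\delta_1/a_{t_0}$. Since $a_{t_0}\le KT^{-1/6}$,

$$\Pr(\zeta\le T)\le KT\exp(-cT^{1/6}).$$

The three steps give $Ed_T^4\le K(a_T^4+T^{-4})\le Ka_T^4$. The Cauchy-Schwarz inequality then gives equation 3.10. ∎

## 4 Separation with a Known Number of Samples

The proof of theorem 1 uses the fact that a convergent rule must eventually repair every error. A rule that will stop at a known time may abandon sufficiently unlikely runs. This restores the batch rate.

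**Theorem 3.** *For every $\epsilon\in[0,1/2]$ and every $T_0$, there is a serial rule with $\mathcal E_{T_0}(A)\le K/T_0^2$ for all $A$.*

**Proof.** Put $T=\lfloor T_0/2\rfloor$, which we may assume large. Run the rule of theorem 2 up to time $T$. By its fourth-moment bound, the error is then at most $\delta_1/12$, except with probability $KT^{-8/3}$. The exceptional event contributes $O(T^{-2})$, so we condition on its complement.

In a second stage, with a new clock $t=t_0,\dots,T$, use equation 2.7 with

$$\eta_t=0,\qquad a_t=\frac Mt,\qquad w_t=\frac{LMT}{t^2}.\tag{4.1}$$

Here $M$ is a large constant, and $t_0$ is the least $t$ with $w_t\le\delta_1/3$. Thus $t_0\le K\sqrt T$ and $d_{t_0}\le\delta_1/12\le w_{t_0}$. After this stage the rule stays idle.

Let $k_t=w_t/a_t=LT/t$, and let $\zeta$ be the first time with $\xi_t>3k_t$. Then $\zeta>t_0$, and lemma 4 applies at every step before $\zeta$. Consider

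$$\Psi_t=w_t^2\exp\{\theta(\xi_t-3k_t)\}.$$

We have $k_t-k_{t+1}\le k_t/t=w_t/M$. For $t<\zeta$, equation 3.9 therefore gives

$$\Psi_{t+1}\le\Psi_t\,e^{\theta(\xi_t^+-\xi_t)}\,e^{Kw_t/M},$$

with $K$ independent of $M$.

If $d_t\ge w_t$ and $M$ is large, equation 3.8 shows that $\Psi_t$ does not increase in conditional mean. If $d_t<w_t$, then $\xi_t\le2k_t$, and its conditional mean increases by at most

$$Kw_t^3e^{-\theta k_t}=K\Big(\frac{M}{LT}\Big)^3k_t^6e^{-\theta k_t}\le KT^{-3}.$$

Also $\Psi_{t_0}\le e^{-\theta k_{t_0}}\le e^{-c\sqrt T}$. Summing over at most $T$ steps gives

$$E[w_\zeta^2;\,\zeta\le T]\le E\Psi_{\min(T,\zeta)}\le KT^{-2}.\tag{4.2}$$

If $\zeta>T$, then $d_T\le3w_T\le K/T$. If $\zeta\le T$, then $d_\zeta\le3w_{\zeta-1}+Ka_{\zeta-1}\le Kw_\zeta$. Each later step has size at most $Ka_t$. By lemma 2a, it is nonzero with conditional probability at most $Kw_t$. The total remaining movement thus has conditional second moment at most

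$$K\Big(\sum_{t\ge\zeta}a_tw_t\Big)^2+K\sum_{t\ge\zeta}a_t^2w_t\le Kw_\zeta^2.$$

Together with equation 4.2, this gives $Ed_T^2\le KT^{-2}$. ∎

**Corollary.** *An online algorithm that stores two matrices attains mean squared error $O(1/T^2)$ at all times $T$.*

**Proof.** Run the rules of theorem 3 successively on a working matrix, with horizons $2,4,8,\dots$. At the end of each run, copy the result into a second matrix, which serves as the estimate. At any large time $T$, the last completed run has horizon at least $T/4$. ∎

No estimator has a better worst-case order, by the usual two-point argument. Take $d(C)=c/T$ with $c$ small. By lemma 1, the laws of $T$ samples under $A=I$ and $A=C$ are within total variation distance $1/2$, while $d(W)+d(WC)\ge d(C)$ for every $W$.

## 5 Conclusions

A jump in the density gives batch separation the rate $1/T^2$. For a serial rule that runs indefinitely, it also matters that the outside of the hypercube is empty. Any positive fraction of noisy samples lowers the optimal exponent from 2 to $4/3$, and no choice of nonlinearity or learning rate avoids the loss.

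For other singularities, theorem 1 bounds the exponent by $4/(2+\beta)$. This is the harmonic mean of the regular exponent 1 and the two-point exponent $2/\beta$. We have proved that it is attained only for uniform sources, where $\beta=1$.

A logarithmic factor remains between theorems 1 and 2, and the factor $\epsilon^{2/3}$ is established only as an upper bound. The constructed rules use the noise parameters, and their dependence on the dimension has not been optimized.

## Appendix A: Distances Between Output Distributions

We prove lemma 1. By rotation invariance, take $\tilde C=I$. Then

$$\|X(C)-X(I)\|^2=2\Big(n-\sum_{i,j}C_{ij}^4\Big)=2\sum_{i,j}C_{ij}^2(1-C_{ij}^2).$$

This function is invariant under $\Gamma$ and vanishes exactly on $\Gamma$. For $C=e^V$ with $V$ small and antisymmetric, it equals $4\|V\|^2+O(\|V\|^3)$. By compactness, it is comparable to $d(C)^2$.

Write $d=d(C)=\|C-I\|$. Since $CQ\subset(1+\sqrt n\,d)Q$ and $CQ$ has the same volume as $Q$, their symmetric difference has volume at most $Kd$. Thus $\int|u_C-u|\le Kd$. Convolution does not increase this integral, so $\int|p_C-p|\le Kd$.

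Finally, $p\ge\epsilon r$ gives

$$\chi^2(p_C\|p)\le\frac2\epsilon\int\frac{(u_C-u)^2}{r}+2\epsilon\,\chi^2(r_C\|r).$$

The first integral is at most $Kd$, because $r\ge c$ on the ball of radius $\sqrt n$. Joint convexity of $\chi^2$ and its value for two gaussians give

$$\chi^2(r_C\|r)\le E\,e^{\|Cs-s\|^2/\lambda^2}-1\le Kd^2.$$

Since $d$ is bounded, the lemma follows. ∎

## Appendix B: Mean Rotation Produced by Outliers

We prove lemma 2.

*Part (a).* Every row of $C$ has an entry of size at least $n^{-1/2}$. Each $y_i$ therefore has density at most $\sqrt n/2$, for clean and noisy samples alike. For a clean sample we also have $|y_i|\le1+\sqrt n\,d$. A union bound over $i$ proves the claim.

*Part (b).* Put $V=C-I$, so that $V+V'=-V'V$, and write $g=g^w(y)$. A clean sample $y=Cs$ has $\|y\|\le\sqrt n$, and

$$\operatorname{tr}(Z^wC)=g'(C-C')y=2g'(y-s)-g'V'Vy.\tag{B.1}$$

Every product $g_i(y_i-s_i)$ is nonnegative, because $|s_i|\le1$. By the proof of part (a), the last term has mean absolute value at most $Kd^2\min(w,d)$.

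Take $\delta_0\le1/(4n)$. The diagonal entries of $V$ are nonpositive and sum to $-d^2/2$. Hence $C_{ii}\ge1-d^2/2$ for all $i$, and some off-diagonal entry satisfies $|C_{ij}|\ge d/(2n)$. For this row, let $\sigma=\sum_{k\ne i}C_{ik}s_k$.

The term $C_{ij}s_j$ is at least $d/(4n)$ with probability at least $1/4$. The sum of the other terms is symmetric and independent of it. Therefore $\Pr(\sigma\ge d/(4n))\ge1/8$.

Given such a $\sigma$, the output $y_i=C_{ii}s_i+\sigma$ has density at least $1/2$ on $[1,1+d/(8n)]$. Moreover, $y_i-s_i\ge\sigma-d^2/2\ge d/(8n)$. For clean samples this gives

$$E\,g'(y-s)\ge\frac1{16}\cdot\frac d{8n}\,\min\Big(w,\frac d{8n}\Big).\tag{B.2}$$

For noisy samples, note that $\int Z^wr=0$, since $r$ is even in each coordinate and $Z^w_{ij}$ is odd in $y_i$. The support of $Z^w$ has volume at most $Kw$, and $|r_C-r|\le Kd$ there. Since $\operatorname{tr}Z^w=0$,

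$$\Big|\int\operatorname{tr}(Z^wC)\,r_C\Big|=\Big|\int\operatorname{tr}(Z^wV)(r_C-r)\Big|\le Kwd^2\le K\delta_0\,d\min(w,d).$$

Clean samples have probability at least $1/2$. For small $\delta_0$, the term in equation B.2 therefore dominates both error terms.

*Part (c).* The density $p$ is bounded by 1. As $\rho\to0$, the function $\ell(C)$ thus converges, uniformly in $C$ and $\epsilon$, to

$$\int_Q(p-p_C)=(1-\epsilon)\big(1-2^{-n}\operatorname{vol}(Q\cap CQ)\big)+2^n\epsilon\int u\,(r-r_C).$$

Let $q$ be the density of $s+\lambda N/\sqrt2$. Then $\int ur_C=\int qq_C\le\int q^2=\int ur$, so the last term is nonnegative. The first term is continuous and positive off $\Gamma$. By compactness, we can fix $\rho$ so that $\ell\ge c$ whenever $d\ge\delta_0/2$.

A clean output leaves $Q$ with probability at most $Kd$, and by a distance at most $\sqrt n\,d$. Hence $E\phi(Cs)\le Kd^2$. Together with $0\le\phi\le1$ and $\int\phi p\le\epsilon$, this gives the bound on $E\psi^2$.

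The noisy part of $\ell(C)$ is $\epsilon E[\bar\phi(Cs)-\bar\phi(s)]$, where $\bar\phi(z)=E\phi(z+\lambda N)$. The function $\bar\phi$ is even in each coordinate and has bounded first and second derivatives. Taking $d=\|V\|$ as before, Taylor's formula and parity give

$$E[\bar\phi(Cs)-\bar\phi(s)]=\sum_iV_{ii}\,E[s_i\partial_i\bar\phi(s)]+O(d^2)=O(d^2).$$

Thus $|\ell(C)|\le Kd^2$. ∎

## Appendix C: Escape from Wrong Orientations

We prove lemma 3. With zero control and $\|C-I\|\le\delta_0$, lemma 2b gives

$$\frac d{d\tau}\|C-I\|^2=-2\operatorname{tr}(B(C,0)C)\le-c\|C-I\|^2.\tag{C.1}$$

Fix $\epsilon$ and $C(0)$. If $d(C(0))\le\delta_0/2$, use zero control. Otherwise, follow a geodesic from $C(0)$ toward $I$ until $d$ first equals $\delta_0/2$, and parameterize this arc as $C(\tau)$, $0\le\tau\le1$. By lemma 2c, $\ell\ge c$ along the arc. The control

$$\Omega(\tau)=\frac{\dot C(\tau)C(\tau)'-B(C(\tau),0)}{\ell(C(\tau))}$$

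is therefore Lipschitz and antisymmetric, and it makes the arc a solution of equation 2.8.

In both cases $d(C(1))<\delta_0$. With the same control, this strict inequality persists for nearby $(\epsilon,C(0))$. Since $[0,1/2]\times SO(n)$ is compact, finitely many controls suffice. Extend them by zero after time 1.

For any value $\Omega$ of these controls, lemma 2c gives

$$|\ell(C)\operatorname{tr}(\Omega C)|=|\ell(C)\operatorname{tr}(\Omega(C-I))|\le K\|C-I\|^3.$$

Part (a) now follows from lemma 2b for a sufficiently small $\delta_1$. Part (b) follows from equation C.1 for a sufficiently large $\tau_0$. ∎
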